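# THRESHOLD FUNCTIONS FOR SYMMETRIC UPDATE, WITH AND WITHOUT RECYCLED EXAMPLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** An on-line algorithm maintains a vertex $\mathbf w\in\{-1,1\}^n$ and tries to satisfy $\langle\mathbf w,\mathbf u\rangle\ge0$ for each of $m$ independent uniform vertices $\mathbf u$, using one of them per update. We consider update rules that commute with the symmetries of the cube. Harmonic update, with threshold $\sqrt{n/\log n}$, is such a rule. When examples may be recycled, we show that $\sqrt{\pi n/2}$ is a sharp threshold for the whole class. Below it, Venkatesh's Directed Drift finds a solution in polynomial time. Above it, every symmetric rule needs a number of updates exponential in $m$, even if the updates are scheduled with full knowledge of the examples. For $\sqrt n\ll m\ll n$, at least $2^{(1-o(1))m}$ updates are needed. When each example is seen only once, the sharp threshold for the class is $\frac\pi2\sqrt{n/\log n}$.

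**Key words.** threshold function, harmonic update, directed drift, binary perceptron, local search, martingales

**AMS subject classifications.** 60C05, 60G42, 68Q17, 68W27

## 1. Symmetry and recycled examples.

What is gained by showing an example a second time to a memory that has room only for its answer? Write $\mathbb B=\{-1,1\}$, and let the examples $\mathbf u^{(1)},\dots,\mathbf u^{(m)}$ be independent and uniform on $\mathbb B^n$. Call $\mathbf w\in\mathbb B^n$ a *solution* if

$$\langle\mathbf w,\mathbf u^{(t)}\rangle\ge0\qquad(1\le t\le m).\tag{1.1}$$

An on-line algorithm starts from a vertex fixed in advance. At each epoch it is shown an example $\mathbf u$ and replaces its vertex $\mathbf w$ by $f(\mathbf w,\mathbf u)$. The rule $f$ may be random and may change with the epoch.

Harmonic update [14] makes one pass through the examples. At epoch $t$ it flips each component at which $\mathbf w$ and $\mathbf u^{(t)}$ disagree with probability $1/t$. Fang and Venkatesh [3] proved that its threshold is $\sqrt{n/\log n}$, whereas solutions exist up to $m$ of order $n$ [6]. They asked whether more elaborate rules can narrow this gap, and pointed to recycling as one source of improvement. We determine exactly how far the threshold can be moved by rules that share the symmetry of harmonic update.

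Call $f$ *symmetric* if $f(g\mathbf w,g\mathbf u)$ has the law of $gf(\mathbf w,\mathbf u)$ for every signed permutation $g$ of the coordinates. These are the unbiased binary operators of Lehre and Witt [8]. They have a simple description.

**The move $(t,a,b)$.** Split the coordinates into the *classes* $A=\{i:w_i=u_i^{(t)}\}$ and $D=\{i:w_i\ne u_i^{(t)}\}$. Flip $\mathbf w$ on a uniform $a$-subset of $A$ and on an independent uniform $b$-subset of $D$.

The symmetries fixing $\mathbf w$ and $\mathbf u^{(t)}$ permute each class arbitrarily. Hence a symmetric rule is a mixture of moves, in which the law of $(a,b)$ depends on $(\mathbf w,\mathbf u^{(t)})$ only through $|D|$.

Our lower bound for recycled examples allows much more. A *symmetric strategy* starts from a fixed vertex and makes one move per epoch, choosing $(t,a,b)$ as an arbitrary random function of **all the examples and the entire past**. No limit is placed on the computation behind this choice. Let $\mathcal T$ be the number of moves made before a solution is first visited.

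The matching algorithm is one of the simplest in the class.

**Directed Drift** [14].

D1. [New example.] Obtain an example $\mathbf u$.

D2. [Test.] If $\langle\mathbf w,\mathbf u\rangle\ge0$, return to D1.

D3. [Flip.] Flip one uniformly chosen component at which $\mathbf w$ and $\mathbf u$ disagree. Return to D1.

**Main Theorem.** *Fix $0<\epsilon<1$, put $m^\star=\sqrt{\pi n/2}$, and let $n\to\infty$ with $m=m_n$.*

(a) *If $m\le(1-\epsilon)m^\star$, then with probability tending to one the examples have the following property. From any vertex, and under any order of presentation, Directed Drift makes at most $3\epsilon^{-1}n\log n$ flips in expectation. In particular, $\mathbb P\{\mathcal T\le n^2\}\to1$ under cyclic presentation.*

(b) *There is $c=c(\epsilon)>0$ such that, if $m\ge(1+\epsilon)m^\star$, then $\mathbb P\{\mathcal T\le e^{cm}\}\to0$ for every symmetric strategy.*

(c) *If $\sqrt n\ll m\ll n$, then $\mathbb P\{\mathcal T\le2^{(1-\epsilon)m}\}\to0$ for every symmetric strategy.*

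For comparison with (c), a single blind guess satisfies the random system (1.1) with probability at least $2^{-m}$.

Our second result concerns the original model $\mathbf w^{(t+1)}=f^{(t)}(\mathbf w^{(t)},\mathbf u^{(t)})$, $1\le t\le m$. Here the rules are chosen before the examples and use independent randomness.

**Single-Pass Theorem.** *Fix $0<\epsilon<1$.*

(a) *If $m\le(1-\epsilon)\frac\pi2\sqrt{n/\log n}$, there are symmetric rules for which $\mathbf w^{(m+1)}$ is a solution with probability tending to one.*

(b) *If $m\ge(1+\epsilon)\frac\pi2\sqrt{n/\log n}$, this probability tends to zero for all symmetric rules.*

Within the symmetric class, then, better rules improve on harmonic update by exactly the factor $\pi/2$. Recycling gains a further factor $\sqrt{(2/\pi)\log n}$, and any constant factor beyond that costs time exponential in $m$.

*Remarks.*

*The role of symmetry.* The Main Theorem fails without it. A rule with labelled coordinates can reserve $O(\log n)$ components as a counter and devote one pass to each remaining component. On those components it reproduces the off-line majority rule, which works for $m$ of order $n/\log n$ (see [3]).

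*Earlier work.* Venkatesh [14] introduced both algorithms and estimated their capacities. Venkatesh and Franklin [15] showed that one on-line bit retains average covariance $\Theta(1/m)$ with $m$ fair bits. Amit and Fusi [1] studied forgetting in stochastic binary synapses by signal-to-noise analysis. Kinzel and Urbanczik [7] argued that on-line updates of binary weights cannot improve the overlap with a binary teacher from fresh examples. With recycling, Senn and Fusi [9] proved convergence of a slow stochastic rule under a margin assumption. Baldassi et al. [2] reached linear $m$ in simulations by giving each weight hidden states. The on-line threshold of Jo and Lee [5] concerns a different model, in which the columns of (1.1) arrive one by one. We know of no earlier sharp threshold for polynomial-time Directed Drift, or for the symmetric class.

The proof treats the problem as the allocation of a fixed amount of drift among many diffusing particles. This viewpoint is familiar from Aldous's "up the river" problem, solved by Tang and Tsai [11], though we use none of their results. Section 2 collects the tools, section 3 proves the Main Theorem, and section 4 treats a single pass.

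## 2. Preliminaries.

**Notation.** Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $\circ$ is the componentwise product. We write $Z$ for a standard normal variable and $\Phi$ for its distribution function. The starting vertex is denoted by $\mathbf u^{(0)}$. For $0\le s,t\le m$, set

$$\Gamma_{st}=\langle\mathbf u^{(s)},\mathbf u^{(t)}\rangle/\sqrt n\quad(s\ne t),\qquad\Gamma_{ss}=0.$$

We use Hoeffding's inequalities [4] for independent sums, for sampling without replacement, and for martingales. We also use Ville's inequality: a nonnegative supermartingale started at $1$ ever reaches $x$ with probability at most $1/x$.

**Technical lemmas.**

**Lemma 2.1** (typical examples). *Let $\sqrt n\le k\le m\le2n$ with $k=o(n)$, and put $p=\lceil k^{3/4}n^{1/4}\rceil$. Fix $\delta>0$ with $1/\delta$ an integer, and let $\mathcal C=\{\mathbf c\in\delta\mathbb Z^{m+1}:\|\mathbf c\|_1\le1\}$. The following hold with probability $1-o(1/n)$.*

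(i) *All $|\Gamma_{st}|\le\log n$, and $(\Gamma_{st})_{1\le s,t\le k}$ has operator norm $O(\sqrt k)$. Consequently, for $\mathbf g\in\mathbb R^k$ and $\mathbf y\in[-1,1]^n$,*

$$\Big\|\sum_{s=1}^kg_s\mathbf u^{(s)}\Big\|^2\le(1+o(1))\,n\|\mathbf g\|^2,\qquad\sum_{s=1}^k|\langle\mathbf y,\mathbf u^{(s)}\rangle|\le n\sqrt{2k}.$$

(ii) *$\sum_{s=1}^k|\langle\mathbf y,\mathbf u^{(s)}\rangle|=o(k\sqrt n)$, uniformly over $\|\mathbf y\|_\infty\le1$, $\|\mathbf y\|_1\le p$.*

(iii) *$\sum_{s=1}^k|(\Gamma\mathbf c)_s|\le4\sqrt\delta\,k$ whenever $\|\mathbf c\|_\infty\le\delta$ and $\|\mathbf c\|_1\le1$.*

(iv) *For each $f$ in a fixed finite family of bounded Lipschitz functions, $k^{-1}\sum_{s=1}^kf((\Gamma\mathbf c)_s)=\mathbb Ef(\|\mathbf c\|Z)+o(1)$, uniformly over $\mathbf c\in\mathcal C$.*

*Proof.* Part (i) follows from Hoeffding's inequality and the standard bound for Gram matrices of sub-Gaussian vectors [13, Theorem 4.6.1].

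In (ii), convexity lets us take $\mathbf y\in\{0,\pm1\}^n$ with at most $p$ nonzero entries. There are at most $2^k(2en/p)^p$ choices of $\mathbf y$ and of the signs in $\sum_s\pm\langle\mathbf y,\mathbf u^{(s)}\rangle$. Each choice gives a sum of at most $kp$ independent signs. Hoeffding's inequality bounds all these sums by $O(p\sqrt{k\log(n/k)})=o(k\sqrt n)$.

The set $\mathcal C$ has $n^{O(1)}$ elements. Fix $\mathbf c\in\mathcal C$ and condition on the vertices in its support, assuming that they obey the entry bound in (i). Then $\mathbf y=\sum_tc_t\mathbf u^{(t)}$ has $\|\mathbf y\|_\infty\le1$ and $\|\mathbf y\|^2/n=\|\mathbf c\|^2+o(1)$. For $s\geq1$ outside the support, the variables $(\Gamma\mathbf c)_s=\langle\mathbf y,\mathbf u^{(s)}\rangle/\sqrt n$ are independent. The central limit theorem and Hoeffding's inequality give (iv).

In (iii) it suffices to treat extreme points, which lie in $\mathcal C$ and have $\|\mathbf c\|^2\le\delta$. The terms outside the support sum to more than $3\sqrt\delta\,k$ with probability at most $2^ke^{-9k/4}$. The others sum to at most $\delta^{-1}\log n$. □

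**Lemma 2.2** (reflection). *Let $M$ be a martingale of finite length started at $0$. Suppose that its increments are bounded by $b\le1$ and that their conditional variances surely sum to at most $V$. Then, for every $\eta>0$,*

$$\mathbb E\max_j(-M_j)\le\sqrt{2(V+\eta)/\pi}+C_\eta bV.$$

*Proof.* Put $Y_j=M_j+\max_{l\le j}(-M_l)$, so that $Y_j=(Y_{j-1}+M_j-M_{j-1})^+$. The function $\psi(y,v)=\mathbb E|y+\sqrt vZ|$ increases with $|y|$ and satisfies $\psi_v=\frac12\psi_{yy}$. Its derivatives of positive order are bounded for $v\ge\eta$.

Let $\sigma_j^2$ be the conditional variances, and put $v_j=V+\eta-\sum_{l\le j}\sigma_l^2$. Drop the positive part and apply Taylor's formula to get

$$\mathbb E\psi(Y_j,v_j)\le\mathbb E\psi(Y_{j-1},v_{j-1})+C_\eta b\,\mathbb E\sigma_j^2.$$

Sum over $j$. At the final time, $\mathbb E\max(-M)=\mathbb EY\le\mathbb E\psi(Y,v)$. □

**Lemma 2.3** (random overlaps). *Let $\mathbf y,\mathbf r\in\mathbb B^n$ have component averages $\bar y,\bar r$. Let $S$ be their inner product after $\mathbf y$ is uniformly permuted. Then*

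$$\mathbb ES=n\bar y\bar r,\qquad\sigma^2:=\operatorname{Var}S=\tfrac{n^2}{n-1}(1-\bar y^2)(1-\bar r^2).$$

*For $x>0$, $\mathbb P\{S-\mathbb ES\le-x\}\le\exp\{-x^2/(2\sigma^2+3x)\}$. If $1\ll z\ll\sigma$, each of the events $\pm(S-\mathbb ES)>z\sigma$ has probability $e^{-(1+o(1))z^2/2}$.*

*Proof.* Up to a shift, $S/4$ is hypergeometric. This gives the moments, and shows that $S/4$ is distributed as a shifted sum of independent Bernoulli variables [12]. The tail bounds are Bernstein's inequality and Kolmogorov's exponential bounds [10, Theorem 5.2.2] for such sums. □

## 3. Proof of Main Theorem.

Here is the idea. Each move shrinks the old vertex, pushes it along one example, and adds noise. Rescale so that the shrinking disappears and time $\tau$ runs from $0$ to $1$. The normalized inner products then behave like Brownian particles with remaining variance $1-\tau^2$, sharing a total drift $\sqrt n\,d\tau$.

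Without drift, half of the particles would end below zero. A unit of drift at time $\tau$ reduces the expected number that do so by at most $(2\pi(1-\tau^2))^{-1/2}$. Success should therefore require

$$\frac m2\le\sqrt n\int_0^1\frac{d\tau}{\sqrt{2\pi(1-\tau^2)}}=\frac{m^\star}2.$$

Directed Drift pushes essentially only at zero, where the bound on the gain is attained. Below we make both statements rigorous, allowing for large moves and exponentially small probabilities.

### A. The drift budget.

For a move $(t,a,b)$ put $\alpha=a/|A|$ and $\beta=b/|D|$, with $0/0=0$. Checking each class separately shows that the new vertex is

$$\mathbf w'=\theta\mathbf w+\gamma\mathbf u^{(t)}+\boldsymbol\xi,\qquad\theta=1-\alpha-\beta,\quad\gamma=\beta-\alpha.\tag{3.1}$$

Here $\boldsymbol\xi$ has conditional mean zero and is orthogonal to $\mathbf w$ and $\mathbf u^{(t)}$. Note that $|\gamma|\le1-\theta$.

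Consider consecutive moves $j=1,2,\dots$ with $\theta_j\ge0$, passing through vertices $\mathbf w(0),\mathbf w(1),\dots$. Choose *weights* $\tau_j\ge0$ with $\tau_{j-1}=\theta_j\tau_j$. Summing (3.1) gives

$$\tau_j\mathbf w(j)=\tau_0\mathbf w(0)+\sum_tc_t(j)\mathbf u^{(t)}+\mathbf N(j),\tag{3.2}$$

where

$$c_t(j)=\sum_{l\le j:\,t_l=t}\tau_l\gamma_l,\qquad\mathbf N(j)=\sum_{l\le j}\tau_l\boldsymbol\xi_l,\qquad|\tau_l\gamma_l|\le\tau_l-\tau_{l-1}.$$

In particular,

$$\frac{\tau_j\langle\mathbf w(j),\mathbf u^{(s)}\rangle}{\sqrt n}=\frac{\tau_0\langle\mathbf w(0),\mathbf u^{(s)}\rangle}{\sqrt n}+\sqrt n\,c_s(j)+(\Gamma\mathbf c(j))_s+\frac{\langle\mathbf N(j),\mathbf u^{(s)}\rangle}{\sqrt n}.\tag{3.3}$$

### B. Below the threshold.

Let $m\le(1-\epsilon)m^\star$. Pad the list to $\lceil2\sqrt n\rceil$ examples and apply Lemma 2.1(i). We may thus fix examples for which the entries of $(\Gamma_{st})_{1\le s,t\le m}$ are bounded by $\log n$ and its norm is $O(n^{1/4})$.

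**Assertion 1.** *For large $n$, from any vertex and under any order of presentation, Directed Drift makes as many as $\lceil n\log n\rceil$ flips with probability at most $1-\epsilon/2$.*

*Proof.* Number only the moves that flip a component. At move $j$ the class $D$ has size $d_j>n/2$, and $\gamma_j=1-\theta_j=1/d_j$. Take $\tau_0=1/n$. Then

$$\tau_j-\tau_{j-1}=\tau_j/d_j,\qquad c_s(j)\ge0,\qquad\sum_sc_s(j)=\tau_j-\tau_0.$$

Write $M_s(j)$ for the last term of (3.3). Stop at the first index $J$ at which $\tau_J\ge1$, or some $|M_s(J)|>\log n$, or no further flip occurs. Since $\tau_j\ge e^{j/n}/n$, we have $J\le\lceil n\log n\rceil$. Also $\tau_J\le1+3/n$.

Before move $j\le J$, the right side of (3.3) is at least $-3\log n$. Hence $\tau_{j-1}d_j\le\tau_{j-1}n/2+2\sqrt n\log n$, and

$$\sum_{j\le J}\frac{4\tau_j^2}n=\sum_{j\le J}\frac{4d_j\tau_j}n(\tau_j-\tau_{j-1})\le\sum_{j\le J}(2\tau_{j-1}+o(1))(\tau_j-\tau_{j-1})\le1+o(1).$$

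Given the past, the $j$th increment of $M_s$ lies in an interval of length $4\tau_j/\sqrt n$, so its variance is at most $4\tau_j^2/n$. By Hoeffding's inequality, the second stopping condition occurs with probability $o(1)$. By Lemma 2.2,

$$\mathbb E\max_{j\le J}(-M_s(j))\le\sqrt{2/\pi}+o(1).\tag{3.4}$$

The coefficient $c_s$ grows only when the left side of (3.3) is negative. As in Skorokhod's reflection lemma, consider the last move at which it grows. This gives

$$\sqrt n\,c_s(J)\le\max_{j\le J}(-M_s(j))+\max_{j\le J}|(\Gamma\mathbf c(j))_s|+4/\sqrt n.\tag{3.5}$$

In particular, $\|\mathbf c(j)\|_\infty\le3\log n/\sqrt n$, whence $\|\mathbf c(j)\|^2=O(\log n/\sqrt n)$. The bound on the operator norm now yields $\sum_{s=1}^m|(\Gamma\mathbf c(j))_s|=O(n^{1/4}\sqrt{\log n})$ for each $j\le J$.

Select $O(\log^2n)$ indices so that every $\tau_j$ is within $\log^{-2}n$ of a selected weight. Passing from $j$ to that selected index changes each entry of $\Gamma\mathbf c$ by at most $1/\log n$. Therefore

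$$\sum_{s=1}^m\max_{j\le J}|(\Gamma\mathbf c(j))_s|=O(n^{1/4}\log^3n+m/\log n)=o(\sqrt n).$$

Sum (3.5) over $s$ and use (3.4) to obtain $\mathbb E\tau_J\le m/m^\star+o(1)$. Thus $\mathbb P\{\tau_J\ge1\}\le1-\epsilon+o(1)$. If $\lceil n\log n\rceil$ flips occur, one of the first two stopping conditions holds, and the assertion follows. □

Apply Assertion 1 to successive blocks of flips. The expected number of flips is at most $2\lceil n\log n\rceil/\epsilon$. Under cyclic presentation, every $m$ consecutive epochs contain a flip until a solution is reached. Markov's inequality completes the proof of part (a).

### C. Windows and urns.

Parts (b) and (c) follow from one estimate, in which we watch only the first $k$ inequalities.

**Proposition.** *Let $\sqrt n\le k\le m\le2n$ with $k=o(n)$. Fix $0<\lambda<1$ and $\epsilon_0>0$. With probability $1-o(1/n)$, the examples are such that, for every symmetric strategy and every positive integer $T$,*

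$$\mathbb P\{\mathcal T<T\mid\text{examples}\}\le T\exp\Big\{k\log\Big(1-\frac\lambda2\Big)+\frac{\lambda m^\star}{2(1-\lambda)}+\epsilon_0k\Big\}.\tag{3.6}$$

We fix examples as in Lemma 2.1, with $\delta$ and the functions in (iv) specified in part D.

*Signs.* Negating the outcome of a move with $\theta<0$ gives a move with $\theta>0$. Negating both the input and the outcome gives a move with the same $\theta$. Thus any trajectory agrees, up to sign at each epoch, with a trajectory having all $\theta\ge0$, and the negative of the latter also has all $\theta\ge0$. At the cost of a factor $2$, we may assume that $\theta\ge0$ throughout.

We also prepend a fictitious move $(0,0,n)$ from $-\mathbf u^{(0)}$ to $\mathbf u^{(0)}$. It has $\theta=0$. The event $\{\mathcal T<T\}$ now concerns the first $T$ moves.

*Windows.* A *window* is specified by a first move, renumbered $1$, and a weight $\tau_1\in n^{-2}\mathbb Z\cap[k/n,1]$. Set $\tau_0=\theta_1\tau_1$ and $\tau_j=\tau_{j-1}/\theta_j$ for $j\ge2$. The window is empty if $\tau_0>k/n$. Otherwise it ends just before the first move $j\ge2$ with $\theta_j=0$ or $\tau_j>1$. This can be decided before the random subsets of that move are chosen.

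There are at most $Tn^2$ windows. *Every move has weight at least $1-1/n$ in some window.* Indeed, given move $J$, let $e\le J$ be the last index with $\theta_e\cdots\theta_J\le k/n$. Start at $e$, and obtain the first weight by rounding $\theta_{e+1}\cdots\theta_J$ down to $n^{-2}\mathbb Z$.

*Draws.* In each class, take the smaller of the flipped set and its complement, and reveal its elements one at a time in random order. Call each such step a *draw*. Its *urn* $R$ is the part of the class not yet drawn. The drawn element $i$ is uniform on $R$.

Between the ends of moves, define $\mathbf N$ by conditional expectation. If $r$ elements of the class remain to be drawn, the next draw changes $\mathbf N$ by

$$\Delta\mathbf N=\zeta\Big(w_i\mathbf e_i-\frac1{|R|}\sum_{l\in R}w_l\mathbf e_l\Big),\qquad\zeta=\pm2\tau_j\frac{|R|-r}{|R|-1}.\tag{3.7}$$

Here $\mathbf w$ is the vertex before the move, $\mathbf e_i$ is the $i$th unit vector, and $\zeta$ is known before the draw. By (3.2), $\|\mathbf N\|_\infty\le2$ at all times.

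An urn contains at least half of its class. Hence the draws of move $j$ have $\sum1/|R|\le2(\alpha_j+\beta_j)=2(1-\theta_j)$. Over a whole window this gives

$$\sum\frac{|\zeta|}{|R|}\le4,\qquad\frac1n\sum\zeta^2\le\sum\frac{\zeta^2}{|R|}\le8,\qquad\sum\frac1{|R|}\le2+2\log\frac nk.\tag{3.8}$$

For any $\boldsymbol\psi\in[-1,1]^n$ determined by the examples, Hoeffding's martingale inequality then yields

$$\mathbb P\{\sup|\langle\mathbf N,\boldsymbol\psi\rangle|>xn\}\le2e^{-x^2n/16}.\tag{3.9}$$

Let $Q$ be the running sum of $\zeta^2/n$, and let $Q_j$ be its value after move $j$. Call a window *quiet* if $|\langle\mathbf N,\mathbf u^{(t)}\rangle|\le\delta n$ throughout, for every $0\le t\le m$.

**Assertion 2.** *In a quiet window, $Q_j=\tau_j^2-\|\mathbf c(j)\|^2+O(\delta)$ for large $n$, with an absolute implied constant.*

*Proof.* Within a move, the numbers $\zeta$, $|R|$, and $\|\boldsymbol\xi_j\|$ do not depend on the outcomes of the draws. Orthogonality of martingale increments therefore gives $\tau_j^2\|\boldsymbol\xi_j\|^2=\sum\zeta^2(1-1/|R|)$, summed over that move.

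Put $\Delta=\tau_j\gamma_j$. By the orthogonality in (3.1),

$$\tau_j^2\|\boldsymbol\xi_j\|^2/n=\tau_j^2-\tau_{j-1}^2-\Delta^2-2\Delta\,\tau_{j-1}\langle\mathbf w(j-1),\mathbf u^{(t_j)}\rangle/n.$$

By (3.3), the factor multiplying $2\Delta$ is within $2\delta$ of $c_{t_j}(j-1)$. Moreover, $\Delta^2+2\Delta c_{t_j}(j-1)=\|\mathbf c(j)\|^2-\|\mathbf c(j-1)\|^2$. Sum over the moves, using $\sum|\Delta|\le1$, $\tau_0=o(1)$, and (3.8). □

Next we show that a strategy cannot inflate the noise in the directions relevant to us. For $\mathbf g\in[-1,1]^k$, put $Y_i(\mathbf g)=k^{-1/2}\sum_{s=1}^kg_su_i^{(s)}$. Given $\eta>0$, call an urn *balanced* if

$$\sum_{i\in R}Y_i(\mathbf g)^2\le|R|\,\|\mathbf g\|^2/k+\eta n\qquad\text{for all }\mathbf g\in[-1,1]^k.$$

**Assertion 3.** *For fixed $\eta$, with probability $1-o(1/n)$ the examples have the following property. For every strategy and every $T$, the first $T$ moves use an unbalanced urn with probability at most $Te^{-\Omega(n)}$.*

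*Proof.* Fix a large integer $L$. First restrict $\mathbf g$ to $L^{-1}\mathbb Z^k\cap[-1,1]^k$, which has $e^{o(n)}$ points. Set

$$\psi_i=\min(Y_i^2,L)-\mathbb E\min(Y_i^2,L),$$

where the expectation is over the examples.

Changing the sign of one example component changes $\psi_i$ by $o(1)$. Hence $\psi_iu_i^{(t)}u_i^{(t')}$ has mean $o(1)$ for $t\ne t'$, and it has mean zero for $t=t'$. These variables are bounded and independent over $i$. We may therefore assume that

$$\Big|\sum_i\psi_iu_i^{(t)}u_i^{(t')}\Big|\le n/L\tag{3.10}$$

for all grid points and all $0\le t,t'\le m$. In particular, $|\sum_i\psi_i|\le n/L$.

Apply (3.9) in every window to every vector $\boldsymbol\psi\circ\mathbf u^{(t)}/L$, with $x=1/(2L^2)$. For each move, use (3.2) and (3.10) in a window where its weight is at least $1-1/n$. Outside an event of probability $Te^{-\Omega(n)}$, every vertex visited then satisfies $|\sum_i\psi_iw_iu_i^{(t)}|\le2n/L$.

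The indicators of the classes are $(1\pm w_iu_i^{(t)})/2$. So the sum of $\psi_i$ over either class is at most $2n/L$ in absolute value. An urn is a uniform subset of its class, of a given size. Outside a further event of probability $Te^{-\Omega(n)}$, we thus have $|\sum_{i\in R}\psi_i|\le3n/L$, and hence $|\sum_{i\notin R}\psi_i|\le4n/L$, for all urns.

Write $\sigma^2=\|\mathbf g\|^2/k$. Since $\mathbb EY_i^4\le3$, we have $\mathbb E\min(Y_i^2,L)\ge\sigma^2-3/L$. Lemma 2.1(i) gives

$$\sum_{i\in R}Y_i^2\le\sum_{i=1}^nY_i^2-\sum_{i\notin R}\min(Y_i^2,L)\le|R|\sigma^2+8n/L.$$

By the same lemma, rounding an arbitrary $\mathbf g$ to the grid changes the outer expressions by $O(n/L)$. Take $L$ large. □

### D. Above the threshold.

Let $\varepsilon$ be the reciprocal of a large integer, and put $\delta=\varepsilon^5$. Define

$$G(x,v)=\log\big(1-\lambda\Phi(-x/\sqrt v)\big).$$

Since $e^G$ solves the heat equation, we have

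$$G_v=\tfrac12(G_{xx}+G_x^2),\qquad0\le G_x\le\frac\lambda{(1-\lambda)\sqrt{2\pi v}}.\tag{3.11}$$

All derivatives of $G$ are bounded on $v\ge\varepsilon^4$. Below, $C$ denotes constants depending only on $\lambda$ and $\varepsilon$. The constant $\eta\in(0,1)$ is chosen last.

Fix a window and a vector $\mathbf c^*\in\mathcal C$, which serves as a guess at the final coefficients. Let $H$ be its support, and let $W=\{1,\dots,k\}\setminus H$. We follow

$$x_s=\varepsilon+(\Gamma\mathbf c^*)_s+\sqrt n\,c_s+\frac{\langle\widetilde{\mathbf N},\mathbf u^{(s)}\rangle}{\sqrt n}\qquad(s\in W),$$

$$v=1-\|\mathbf c^*\|^2+2\varepsilon^4-Q,\qquad\Psi=\sum_{s\in W}G(x_s,v).$$

In each move we first update $\mathbf c$, which we call the *push*, and then make the draws.

The process $\widetilde{\mathbf N}$ is a censored version of $\mathbf N$, started at zero. Before each draw put

$$g_s=G_x(x_s,v),\qquad z_l=\frac1{\sqrt n}\sum_{s\in W}g_su_l^{(s)},\qquad B=\{l:|z_l|>\eta\}.$$

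Let $F$ consist of the coordinates that were drawn earlier while belonging to the then current set $B$. Let $\boldsymbol\chi$ be the indicator of the complement of $B\cup F$, and set $\Delta\widetilde{\mathbf N}=\boldsymbol\chi\circ\Delta\mathbf N$. We halt as soon as $|F|>p$. We also halt before any draw that has an unbalanced urn or would make $v<\varepsilon^4$.

Lemma 2.1(i) gives $|B|\le Ck/\eta^2\le p$. A draw enlarges $F$ with conditional probability at most $|B|/|R|$. By (3.8) these probabilities sum to $O(k\log(n/k))=o(p)$. The exponential Markov inequality gives

$$\mathbb P\{|F|\text{ ever exceeds }p\}\le e^{-p/2}.\tag{3.12}$$

Let $\Psi^{\rm draw}$ be the accumulated change of $\Psi$ at draws.

**Assertion 4.** *If $\eta$ is small enough and $n$ is large, then $\mathbb P\{\sup\Psi^{\rm draw}\ge y\}\le e^{-y+\varepsilon k}$ for all $y$.*

*Proof.* At a draw, $\Delta v=-\zeta^2/n$ and

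$$\Delta x_s=\frac\zeta{\sqrt n}\big(\chi_iw_iu_i^{(s)}-\bar u_s\big),\qquad\bar u_s=\frac1{|R|}\sum_{l\in R}\chi_lw_lu_l^{(s)}.$$

Thus $|(\Delta x_s)^2-\zeta^2/n|\le(\zeta^2/n)(1-\chi_i+3|\bar u_s|)$. Taylor's formula and (3.11) give

$$\Delta\Psi=\Lambda-\frac{\zeta^2\|\mathbf g\|^2}{2n}+\mathcal E,\qquad\Lambda=\sum_{s\in W}g_s\Delta x_s,$$

$$|\mathcal E|\le\frac{C\zeta^2}n\Big(k(1-\chi_i)+\sum_{s\in W}|\bar u_s|+\frac k{\sqrt n}\Big).$$

Since $|\bar u_s|\le1$, we always have $|\mathcal E|\le Ck/n=o(1)$. Given the past, $\chi_i=0$ with probability at most $2p/|R|$. Also $\sum|\bar u_s|\le n\sqrt{2k}/|R|$ by Lemma 2.1(i). The conditional mean of $|\mathcal E|$ is therefore $o(k)\zeta^2/|R|$.

The variable $\Lambda$ is $\zeta\chi_iw_iz_i$ minus its conditional mean, so $|\Lambda|\le4\eta$. Apply the definition of balance to a constant multiple of $\mathbf g$, extended by zero. The conditional variance of $\Lambda$ is then at most

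$$\frac{\zeta^2}{|R|}\sum_{l\in R}z_l^2\le\frac{\zeta^2\|\mathbf g\|^2}n+C\eta k\frac{\zeta^2}{|R|}.$$

Use $e^\Lambda\le1+\Lambda+\frac12e^{4\eta}\Lambda^2$, together with $\|\mathbf g\|^2\le Ck$ and $|R|\le n$. We obtain

$$\mathbb E(e^{\Lambda+\mathcal E}\mid\text{past})\le1+\frac{\zeta^2\|\mathbf g\|^2}{2n}+C\eta k\frac{\zeta^2}{|R|}.$$

Hence $\exp\{\Psi^{\rm draw}-C\eta k\sum\zeta^2/|R|\}$ is a supermartingale. Choose $\eta$ with $8C\eta\le\varepsilon$, and apply (3.8) and Ville's inequality. □

It remains to show that reaching a solution forces $\Psi^{\rm draw}$ to be large.

**Assertion 5.** *Suppose that $\mathbf w(J)$ is a solution in a quiet window with balanced urns, and that $\tau_J\ge1-1/n$. Let $\mathbf c^*$ be obtained by rounding each entry of $\mathbf c(J)$ toward zero to a multiple of $\delta$. Suppose that $|F|\le p$ throughout the corresponding process. Then, for large $n$, the process completes move $J$, and at that time*

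$$\Psi^{\rm draw}\ge-k\log\Big(1-\frac\lambda2\Big)-\frac{\lambda m^\star}{2(1-\lambda)}-\varepsilon'k,$$

*where $\varepsilon'\to0$ as $\varepsilon\to0$ with $\lambda$ fixed.*

*Proof.* We estimate the variance, the pushes, and the initial and final values of $\Psi$.

*The variance.* Let $\mu_j$ be the sum of $\tau_l-\tau_{l-1}$ over the moves $l\le j$ with $t_l\notin H$. Put $\nu_j=\tau_j-\mu_j$. Both sequences are nonnegative and nondecreasing. The restriction $\mathbf c_H$ of $\mathbf c$ to $H$ satisfies

$$\|\mathbf c_H(j)\|\le\nu_j,\qquad\|\mathbf c_H(J)-\mathbf c_H(j)\|\le\nu_J-\nu_j.$$

Consequently,

$$\|\mathbf c^*\|^2-\|\mathbf c(j)\|^2\le\|\mathbf c_H(J)\|^2-\|\mathbf c_H(j)\|^2\le\nu_J^2-\nu_j^2.$$

By Assertion 2, the value $v_j$ of $v$ after move $j$ satisfies

$$v_j\ge\tau_J^2-\tau_j^2-(\nu_J^2-\nu_j^2)+\varepsilon^4\ge\mu_J^2-\mu_j^2+\varepsilon^4\qquad(0\le j\le J).$$

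As $v$ is nonincreasing, the process does not halt before completing move $J$. Since $\|\mathbf c(J)\|^2-\|\mathbf c^*\|^2\le2\delta$, Assertion 2 also gives $v_J\le3\varepsilon^4$.

*The pushes.* Push $j$ changes at most one $x_s$, by at most $\sqrt n(\mu_j-\mu_{j-1})$. By (3.11), all the pushes together increase $\Psi$ by at most

$$\frac{\lambda\sqrt n}{(1-\lambda)\sqrt{2\pi}}\sum_{j\le J}\frac{\mu_j-\mu_{j-1}}{\sqrt{v_{j-1}}}\le\frac{\lambda\sqrt n}{(1-\lambda)\sqrt{2\pi}}\int_0^{\mu_J}\frac{d\mu}{\sqrt{\mu_J^2-\mu^2}}\le\frac{\lambda m^\star}{2(1-\lambda)}.$$

*The initial value.* Apply Lemma 2.1(iv) to $x\mapsto\Phi(-(x+\varepsilon)/\sqrt{v_0})$. Only finitely many values of $v_0$ can occur, independently of $n$. The Gaussian average is

$$\Phi\big(-\varepsilon/\sqrt{v_0+\|\mathbf c^*\|^2}\big)\ge\Phi(-\varepsilon).$$

Since $|H|\le1/\delta$, Jensen's inequality shows that initially $\Psi\le k\log(1-\lambda\Phi(-\varepsilon))+o(k)$.

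*The final value.* First compare $\mathbf N$ with $\widetilde{\mathbf N}$. Before the draw that puts a coordinate into $F$, its increments are censored only when it belongs to $B$ and is not drawn. Each such increment has size at most $|\zeta|/|R|$. By (3.8), these increments contribute at most $4$ to each coordinate of $\mathbf N-\widetilde{\mathbf N}$, and at most $4p$ in all.

From that draw onward, all increments of the coordinate are censored. They telescope to at most $4$ in absolute value, because $\|\mathbf N\|_\infty\le2$. Therefore

$$\|\mathbf N-\widetilde{\mathbf N}\|_\infty\le8,\qquad\|\mathbf N-\widetilde{\mathbf N}\|_1\le8p.$$

As $\mathbf w(J)$ is a solution, (3.3) gives $x_s\ge\varepsilon-e_s$ for $s\in W$, where

$$e_s=\frac{\tau_0\langle\mathbf w(0),\mathbf u^{(s)}\rangle}{\sqrt n}+\frac{\langle\mathbf N-\widetilde{\mathbf N},\mathbf u^{(s)}\rangle}{\sqrt n}+\big(\Gamma(\mathbf c(J)-\mathbf c^*)\big)_s.$$

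Apply parts (i), (ii), and (iii) of Lemma 2.1 to the three terms, recalling that $\tau_0\le k/n$. This gives $\sum_{s\in W}|e_s|\le5\varepsilon^{5/2}k$. So $x_s\ge\varepsilon/2$ for all but $10\varepsilon^{3/2}k$ indices. Since $v_J\le3\varepsilon^4$, the final value satisfies

$$\Psi\ge k\log\big(1-\lambda\Phi(-1/(4\varepsilon))\big)+10\varepsilon^{3/2}k\log(1-\lambda).$$

Subtract the initial value and the pushes. □

*Proof of the Proposition.* By (3.9) and Assertion 3, all windows are quiet and all urns are balanced, except with probability $Te^{-\Omega(n)}$. There are at most $Tn^{O(1)}=Te^{o(k)}$ choices of a window and of $\mathbf c^*$. For each, apply (3.12) and Assertion 4, with $y$ equal to the bound in Assertion 5. The terms $e^{-p/2}$ and $e^{-\Omega(n)}$ are negligible because $p,n\gg k$. A sufficiently small $\varepsilon$ gives (3.6). □

Part (c) follows on taking $k=m$, $\lambda$ close to $1$, and $\epsilon_0$ small.

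For part (b), if $m>2n$ then a solution exists with probability at most $2^n(2/3)^m\le(8/9)^n$ for large $n$. For $(1+\epsilon)m^\star\le m\le2n$, we claim that some $c>0$ gives $\mathbb P\{\mathcal T\le e^{cm}\}\le1/n$ for all large $n$ and all strategies.

Otherwise there are counterexamples along a sequence $n\to\infty$ with $c=c_n\to0$. Put

$$k=\min\big\{m,\lceil\max(n\sqrt{c_n},\,n^{3/4})\rceil\big\}.$$

Then $k=o(n)$, $k\ge(1+\epsilon)m^\star$, and $c_nm=o(k)$. For small fixed $\lambda$,

$$\log\Big(1-\frac\lambda2\Big)+\frac\lambda{2(1-\lambda)(1+\epsilon)}<0.$$

With $\epsilon_0$ small, the Proposition bounds the probability by $e^{-\Omega(k)}+o(1/n)$, a contradiction. The Main Theorem is proved. □

## 4. Proof of the Single-Pass Theorem.

### A. Reading the pass backward.

Call $(|D|,a,b)$ the *type* of an epoch. We allow $(a,b)$ to depend on the current $|D|$, all earlier types, and independent randomness. Write $\mathbf w=\mathbf w^{(m+1)}$ and

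$$\mathbf s_t=\mathbf w^{(t)}\circ\mathbf w^{(t+1)},\qquad\mathbf y_t=\mathbf w^{(t+1)}\circ\mathbf u^{(t)},\qquad\mathbf r_t=\mathbf s_{t+1}\circ\cdots\circ\mathbf s_m.$$

Then $\langle\mathbf w,\mathbf u^{(t)}\rangle=\langle\mathbf y_t,\mathbf r_t\rangle$.

The vector $\mathbf w^{(t)}\circ\mathbf u^{(t)}$ is uniform and independent of the past. Hence the variables $h_t=\langle\mathbf w^{(t)},\mathbf u^{(t)}\rangle/\sqrt n$ are independent normalized sums of signs. Moreover, given all the types, the pairs $(\mathbf s_t,\mathbf y_t)$ are independent, and each is a uniform permutation of a fixed pair.

Let $\vartheta_t$, $\rho_t$, and $\kappa_t/\sqrt n$ be the component averages of $\mathbf s_t$, $\mathbf r_t$, and $\mathbf y_t$. In this section put $\tau_t=\prod_{l>t}\vartheta_l$. The types determine $h_t,\vartheta_t,\kappa_t$, and $\tau_t$. Epoch $t$ flips $n(1-\vartheta_t)/2$ components, so

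$$|\kappa_t-h_t|\le\sqrt n\,(1-\vartheta_t).\tag{4.1}$$

Given the types, Lemma 2.3 yields $\mathbb E\rho_t=\tau_t$ and $\operatorname{Var}\rho_{t-1}\le\vartheta_t^2\operatorname{Var}\rho_t+(1-\vartheta_t^2)/(n-1)$. By backward induction,

$$\mathbb E(\rho_t-\tau_t)^2\le1/(n-1).\tag{4.2}$$

Now reveal the types, and then the pairs in the order $t=m,m-1,\dots,1$. Just before pair $t$ is revealed, $\langle\mathbf w,\mathbf u^{(t)}\rangle/\sqrt n$ has conditional mean and variance

$$\kappa_t\rho_t,\qquad\tfrac n{n-1}(1-\kappa_t^2/n)(1-\rho_t^2).\tag{4.3}$$

Let $p_t$ be the conditional probability that it is negative.

### B. Cotangent update.

Let $m\le(1-\epsilon)\frac\pi2\sqrt{n/\log n}$. Put

$$\ell=(1+\epsilon/2)\sqrt{\log n},\qquad\varphi_t=\epsilon/4+t\ell/\sqrt n.$$

All these angles lie in $[\epsilon/4,\pi/2-\epsilon/4]$. At epoch $t$, flip a uniform subset of $D$ of the smallest size that makes $\kappa_t\ge\ell\cot\varphi_t$. This rule is symmetric, and

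$$1-\vartheta_t\le(\ell\cot\varphi_t+|h_t|+1)/\sqrt n.$$

With probability tending to one, $\max|h_t|\le\log n$ and $\sum(|h_t|+1)=o(\sqrt n)$. Uniformly in $t$, we then have

$$\log\tau_t\ge-\int_{\varphi_t}^{\pi/2}\cot\varphi\,d\varphi-o(1)=\log\sin\varphi_t-o(1).$$

By (4.2), $|\rho_t-\tau_t|\le n^{-1/5}$ for all $t$ with probability tending to one.

Whenever these bounds hold at $t$, the mean in (4.3) is at least $(1-o(1))\ell\cos\varphi_t$, and the variance is at most $(1+o(1))\cos^2\varphi_t$. Lemma 2.3 gives $p_t\le e^{-(1-o(1))\ell^2/2}=o(1/m)$. A union bound proves part (a).

### C. The converse.

By conditioning on an initial segment of the pass, we may take $m=\lceil(1+\epsilon)\frac\pi2\sqrt{n/\log n}\rceil$. By negating vertices when necessary, we may assume that all $\vartheta_t\ge0$, provided we show that neither $\mathbf w$ nor $-\mathbf w$ is a solution. The required signs are determined by the original types, so the conditional independence in part A is preserved. We treat $\mathbf w$; the argument for $-\mathbf w$ uses the opposite tails.

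Since $e^{p_t}(1-p_t)\le1$, successive conditioning gives

$$\mathbb P\Big\{\mathbf w\text{ is a solution and }\sum_tp_t\ge K\Big\}\le e^{-K}.\tag{4.4}$$

Write $\tau_t=\sin\varphi_t$, where now $0\le\varphi_0\le\dots\le\varphi_m=\pi/2$. Fix $\delta\in(0,1)$ with $(1-\delta)^2(1+\epsilon)>1$, and put $t_1=\lfloor(1-\delta)m\rfloor$. We distinguish three cases.

*Case 1: more than $n^{1/3}$ epochs have $\vartheta_t<1-n^{-1/4}$.* Put $t_0=\lceil\log^2n\rceil$. Then $\tau_{t_0}\le1/n$. Outside an event of probability $o(1)$, (4.2) gives $|\rho_{t_0}|\le\log\log n/\sqrt n$.

Given the first $t_0$ epochs and $\rho_{t_0}$, the vertex $\mathbf w$ is uniform on a Hamming sphere about $\mathbf w^{(t_0+1)}$. For the stated values of $\rho_{t_0}$, this sphere has at least $2^n/n$ points. The expected fraction of the cube satisfying the first $t_0$ inequalities is at most $(2/3)^{t_0}$. Success in this case therefore has probability at most $n(2/3)^{t_0}+o(1)=o(1)$.

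In the remaining cases we assume that Case 1 fails. Call $t$ *regular* if

$$\vartheta_t\ge1-n^{-1/4},\qquad|h_t|\le\log\log n,\qquad|\rho_t-\tau_t|\le\log\log n/\sqrt n.$$

Outside an event of probability $o(1)$, all but $o(m)$ epochs are regular. For regular $t$, (4.1) gives $|\kappa_t|\le2n^{1/4}$ and

$$|\kappa_t\rho_t-h_t\tau_t|\le\sqrt n\,(\tau_t-\tau_{t-1})+o(1).\tag{4.5}$$

*Case 2: $\cos\varphi_{t_1}\le(\log n)^{-1/3}$.* Here

$$\sum_{t>t_1}\sqrt n\,(\tau_t-\tau_{t-1})\le\sqrt n\,(\log n)^{-2/3}=o(m).$$

With probability tending to one, a positive fraction of the epochs after $t_1$ have $h_t\le-2$. For all but $o(m)$ of these, (4.5) shows that the mean in (4.3) is at most $-1$, while the variance is $o(1)$. Chebyshev's inequality gives $\sum p_t=\Omega(m)$.

*Case 3: $\cos\varphi_{t_1}>(\log n)^{-1/3}$.* The increments of $\varphi_t$ sum to at most $\pi/2$. By the choice of $\delta$, there are $\Omega(m)$ regular epochs $t\le t_1$ with

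$$\varphi_t-\varphi_{t-1}\le(1-\delta)\sqrt{\log n/n}.$$

For each of them, the standard deviation in (4.3) is $(1+o(1))\cos\varphi_t$. Since $\log\log n=o(\sqrt{\log n}\,\cos\varphi_t)$, (4.5) bounds the absolute value of the mean by $(1-\delta+o(1))\sqrt{\log n}\,\cos\varphi_t$. Lemma 2.3 gives $p_t\ge n^{-(1-\delta)^2/2-o(1)}$. As $m=n^{1/2-o(1)}$, the sum $\sum p_t$ again tends to infinity.

By (4.4), success in Case 2 or Case 3 has probability $o(1)$. This proves part (b). □
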